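# Degenerate Solutions Do Not Slow Down Proximal Momentum Methods: Local Rates and Limit Laws for Stochastic Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Nesterov accelerated proximal gradient (NAPG) method and other two-step momentum methods near a solution where the proximal operator is only directionally differentiable. Products of generalized Jacobians of the iteration can grow exponentially there. We prove that the local rate is nevertheless never worse than the rate on the quadratic model of the smooth term. Hence NAPG converges with twice the exponent of Nesterov's bound, and the proximal heavy ball method attains Polyak's rate, without strict complementarity. The rate of NAPG survives adaptive sampling up to a lower-order correction. With geometric sample sizes, the normalized iterates have a limit law, which is normal if and only if the proximal operator is differentiable.

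## 1. Introduction

Composite optimization minimizes the sum of a smooth function, often an expectation, and a convex regularizer or constraint. Its solutions are frequently *degenerate*, in the sense that strict complementarity fails. In a well-specified statistical model, for example, the population gradient vanishes at the true parameter, so every active constraint has a zero multiplier. The breakpoints of a lasso path are another example.

Two kinds of rates are known for momentum methods. We express them as contraction factors of the distance to the solution, with $\kappa$ the condition number. *Global rates* allow degeneracy. The classical factor for NAPG is about $1-1/(2\sqrt\kappa)$ (Nesterov 2004, Beck 2017). Aujol et al. (2022) improve it to about $1-1/\sqrt{2\kappa}$ for a related scheme, and Aujol et al. (2023) obtain slower accelerated rates under quadratic growth. No dimension-free guarantee for all smooth strongly convex functions can beat $1-1/\sqrt\kappa$ (Drori and Taylor 2022).

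*Local rates* can be faster. For twice differentiable objectives, the heavy ball method has the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ (Polyak 1964), although it may cycle globally (Lessard et al. 2016). Tao et al. (2016) and Liang et al. (2017) carry such spectral arguments over to composite problems. They use nondegeneracy to show that the iterates settle on a smooth manifold, where the iteration can be linearized. Central limit theorems are likewise known for smooth problems (Lei and Shanbhag 2024) and for nondegenerate constraints (Duchi and Ruan 2021).

Zhu et al. (2025) propose to do without nondegeneracy. For their adaptive sampling method adaNAPG, they assume that the gradient mapping is semismooth. They write the error as a linear recursion whose matrices $P_n$ are built from generalized Jacobians, and they assume a uniform bound on the spectral radii of these matrices. Such a bound does not control the products, which can be unstable even in one dimension (Example 1). This raises a question: *how fast does a momentum method converge when its Jacobian is free to switch forever?*

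We show that the switching costs nothing. Our contributions are as follows.

1. For every step size and momentum, adding a convex term with a directionally differentiable proximal operator never worsens the local rate. This gives the factor $1-1/\sqrt\kappa$ for NAPG and Polyak's factor for the proximal heavy ball method. Under quadratic growth alone, it gives $\sqrt\kappa/(\sqrt\kappa+2)$. A counterexample shows that directional differentiability cannot be dropped.
2. Under the sampling tests of Zhu et al. (2025), with a tolerance independent of $\kappa$, NAPG keeps its local rate almost surely up to a lower-order term.
3. With geometric sample sizes, the normalized error converges in distribution. The limit is normal exactly when the proximal operator is differentiable.

To our knowledge, these rates were not previously known at general degenerate solutions. Several ingredients are classical. The derivative of the proximal operator is described by Rockafellar (1990). Our energy function is of the type used for leapfrog schemes, and our use of convexity is an instance of the multipliers of Zames and Falb (1968). Aujol et al. (2019) exploit homogeneity-type conditions to improve rates in continuous time.

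Section 2 sets up the problem. Sections 3 and 4 treat convergence rates and limit laws, and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Problem Formulation

Consider
$$\min_{x\in\mathbb R^d}\ \{F(x):=f(x)+h(x)\}.\tag{1}$$

**Assumption 1.** The function $f$ is convex with $L$-Lipschitz gradient, and $h$ is proper, closed and convex. Problem (1) has a solution $x^\star$ at which $\nabla f$ is differentiable, with $H:=\nabla^2f(x^\star)$.

For $\alpha>0$ and real $\beta,\gamma$, we study
$$y_n=x_n+\gamma(x_n-x_{n-1}),\qquad x_{n+1}=\operatorname{prox}_{\alpha h}\big(x_n+\beta(x_n-x_{n-1})-\alpha\hat\nabla f(y_n)\big),\tag{2}$$
where $\operatorname{prox}_{\alpha h}(u)=\arg\min_x\{\alpha h(x)+\frac12\|x-u\|^2\}$. The proximal heavy ball method has $\gamma=0$. When we speak of NAPG, we mean that $f$ is $\mu$-strongly convex with $0<\mu<L$, and that
$$\alpha\le 1/L,\qquad q:=\sqrt{\alpha\mu},\qquad \beta=\gamma=\frac{1-q}{1+q}.$$

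The estimator $\hat\nabla f(y_n)$ averages $K_n$ fresh i.i.d. unbiased samples $g(y_n,\xi)$, where $K_n$ is determined by the past. We write $\tilde w_n=\hat\nabla f(y_n)-\nabla f(y_n)$, and $\mathbb E_n$ for expectation given the past. The *exact* iteration has $\tilde w_n=0$.

Put $u^\star=x^\star-\alpha\nabla f(x^\star)$, so that $\operatorname{prox}_{\alpha h}(u^\star)=x^\star$. Define
$$\Pi_t(u)=t^{-1}\big[\operatorname{prox}_{\alpha h}(u^\star+tu)-x^\star\big],\qquad t>0.$$

**Assumption 2.** The limit $\Pi(u)=\lim_{t\downarrow0}\Pi_t(u)$ exists for every $u$.

Assumption 2 holds for every semialgebraic $h$ (Bolte et al. 2009). This includes the $\ell_1$, total variation and nuclear norms, as well as polyhedral and semidefinite constraints. When $\alpha L<1$, it is equivalent to directional differentiability at $x^\star$ of the gradient mapping
$$G_\alpha(x)=\alpha^{-1}\big[x-\operatorname{prox}_{\alpha h}(x-\alpha\nabla f(x))\big].$$
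It is therefore implied by the semismoothness assumption of Zhu et al. (2025). The degenerate case is the one in which $\Pi$ is nonlinear.

### 2.1. The Tangent Iteration

Let $z_n=(x_n-x^\star,\,x_{n-1}-x^\star)$, and write the exact iteration as $z_{n+1}=\mathcal S(z_n)$. Define
$$A=(1+\beta)I-\alpha(1+\gamma)H,\qquad B=\beta I-\alpha\gamma H,\qquad \mathcal T(a,b)=\big(\Pi(Aa-Bb),\,a\big).$$

**Lemma 1.** *Under Assumptions 1 and 2, $\mathcal S(z)=\mathcal T(z)+o(\|z\|)$. Moreover, $\Pi=\operatorname{prox}_{\alpha Q}$ for a closed convex function $Q:\mathbb R^d\to[0,\infty]$ with $Q(0)=0$, $Q(tm)=t^2Q(m)$ for $t>0$, and*
$$2\alpha Q(\Pi(u))=\langle u-\Pi(u),\Pi(u)\rangle.\tag{3}$$

The function $2Q$ is the second epi-derivative of $h$ (Rockafellar 1990). The next example explains why we work with the nonlinear map $\mathcal T$ instead of its Jacobians.

**Example 1.** Apply NAPG to $f(x)=\mu x^2/2$ on $[0,\infty)$, and put $r=1-q$. Then $\mathcal S(a,b)=((2ra-r^2b)_+,a)$. Its generalized Jacobians at $0$ are
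$$P(J)=\begin{pmatrix}2rJ&-r^2J\\1&0\end{pmatrix},\qquad 0\le J\le1.$$
Their spectral radii are $r\sqrt J\le r$, so Assumption 5 of Zhu et al. (2025) holds. However, $P(1)^2P(0)$ maps $(a,b)$ to $(-2r^3a,-r^2a)$. Its powers grow exponentially when $q\le1/5$.

Thus no argument that bounds all products of generalized Jacobians can prove even stability. Bolte et al. (2022) observe a related instability when differentiating through the heavy ball method.

## 3. Convergence Rate Analysis

The *local rate* $R$ is the infimum of all $r\in(0,1)$ for which there are $C,\delta>0$ with
$$\|\mathcal S^n(z)\|\le Cr^n\|z\|\qquad\text{for all }n\ge0\text{ and }\|z\|\le\delta.$$
We set $R=1$ if there is no such $r$. Objective values converge with the squared factor, because $F$ has a subgradient of norm $O(\|z_n\|)$ at $x_{n+1}$.

Let $R_0$ be the spectral radius of $\left(\begin{smallmatrix}A&-B\\ I&0\end{smallmatrix}\right)$. It is the rate of the same method on the unconstrained quadratic with Hessian $H$.

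**Theorem 1 (Local Rate).** *Suppose that Assumptions 1 and 2 hold. For $r\in(0,1)$, consider the conditions*
$$B\preceq r^2I,\qquad r^2I+rA+B\succ0,\tag{4}$$
$$\langle(r^2I-rA+B)m,m\rangle+2\alpha r^2Q(m)>0\quad\text{for all }m\ne0.\tag{5}$$

*(i) If (4) and (5) hold, then $R\le r$.*

*(ii) If (5) fails, then $R\ge r$.*

*(iii) For every $\alpha>0$ and all $\beta,\gamma$, we have $R\le R_0$.*

Condition (4) does not involve $h$. In the range where it holds, (5) determines the rate exactly. Condition (5) involves only directions in the cone $\operatorname{dom}Q$, so $H$ may be singular.

Part (iii) is special to two-step methods. The scalar recursion $a_{n+1}=3ra_n-3r^2a_{n-1}+r^3a_{n-2}$ has rate $r$. Composing it with the proximal map $u\mapsto8u/9$ gives the characteristic equation $(1-r/\lambda)^3=-1/8$, and the rate becomes $2r/\sqrt3$.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, and let $\kappa=L/\mu>1$.*

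*(i) For NAPG, $R\le1-q$.*

*(ii) Suppose that $H\succeq\mu I$. Take $\gamma=0$, $\beta=s^2$ and $\alpha=(1+s)^2/L$, where $s=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Then $R\le s$.*

*(iii) Suppose only that $F(x)\ge F(x^\star)+\frac\mu2\|x-x^\star\|^2$ near $x^\star$. The same formulas with $s=\frac{\sqrt\kappa}{\sqrt\kappa+2}$ give $R\le s$.*

*In case (i), and in cases (ii) and (iii) when $f$ is quadratic, the exact iterates converge to $x^\star$ from every starting point. Hence $\limsup_n\|x_n-x^\star\|^{1/n}\le R$.*

The bounds in (i) and (ii) are attained when $h=0$ and $\mu$ is an eigenvalue of $H$. The bound in (i) is the square of the classical factor $\sqrt{1-q}$. For large $\kappa$, the exponents in (ii) and (iii) are four times the classical one. They do not contradict the lower bound of Drori and Taylor (2022), since they are asymptotic statements about a fixed problem.

Convexity of $h$ alone does not give these rates.

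**Proposition 1.** *There are absolute constants $c,\bar r\in(0,1)$ with the following property. Let $f=\frac\mu2\|\cdot\|^2$ on $\mathbb R^2$. Use the parameters of Corollary 1(i) or (ii), and let $r$ be the bound stated there. If $r\ge\bar r$, then there is a convex $h$ with Lipschitz gradient for which $R\ge r^c>r$.*

We now turn to adaptive sampling. The inner product and orthogonality tests of Zhu et al. (2025), which extend those of Bollapragada et al. (2018), have tolerances $\theta,\nu>0$. Together they imply
$$\mathbb E_n\|\tilde w_n\|^2\le\eta^2\|G_\alpha(y_n)\|^2,\qquad \eta^2:=\theta^2+\nu^2.\tag{6}$$

**Theorem 2 (Rate under Adaptive Sampling).** *Suppose that Assumptions 1 and 2 hold. Run NAPG from $x_{-1}=x_0\in\operatorname{dom}h$ with $\alpha\le1/(2L)$, and suppose that (6) holds with $0<\eta\le1/4$. Then, almost surely,*
$$\limsup_{n\to\infty}\|x_n-x^\star\|^{1/n}\le(1-q)\big(1+8\eta^{2/3}q^{4/3}\big).$$

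The step size condition holds when adaNAPG is run with $2L$ in place of $L$. Earlier accelerated rates under such tests come from global estimates (Zhu et al. 2025, Bollapragada and Gupta 2025). Theorem 2 gives the factor $1-q+O(q^{4/3})$ and needs no condition on the matrices $P_n$.

In particular, if $\eta^2q$ is below an absolute constant, then $(1-q)^{-n/2}(x_n-x^\star)\to0$ almost surely. In that regime, the normalization in Theorem 3 of Zhu et al. (2025) can only give the limit zero.

## 4. Asymptotic Behavior Analysis

Zhu et al. (2025) postulate that the noise covariance decays at an exact geometric rate. Geometric sample sizes produce this scaling, and we now identify the resulting limit.

**Assumption 3.** The variables $\|g(x,\xi)-\nabla f(x)\|^2$ are uniformly integrable over a neighborhood of $x^\star$. The covariance of $g(x,\xi)$ tends to a matrix $\Sigma\succ0$ as $x\to x^\star$.

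For $\rho\in(0,1)$, consider the Markov chain on $\mathbb R^{2d}$ with transitions
$$(a,b)\ \longmapsto\ \rho^{-1/2}\big(\Pi(Aa-Bb+\alpha\zeta),\,a\big),\qquad \zeta\sim\mathrm{Normal}(0,\Sigma).\tag{7}$$

**Theorem 3 (Limit Law).** *Suppose that Assumptions 1–3 hold and $R^2<\rho<1$. Let $K_n$ be deterministic with $\rho^nK_n\to1$, and suppose that $x_n\to x^\star$ almost surely. Then (7) has a unique invariant law $\Lambda$, and*
$$\rho^{-n/2}\,(x_n-x^\star,\ x_{n-1}-x^\star)\ \Rightarrow\ \Lambda.$$
*The law $\Lambda$ is normal, possibly with singular covariance, if and only if $\operatorname{prox}_{\alpha h}$ is differentiable at $u^\star$.*

For NAPG with uniformly bounded variance, almost sure convergence is automatic by Lemma 4, and every $\rho\in((1-q)^2,1)$ is allowed. Semismoothness thus yields a limit law, while normality requires differentiability. Nonnormal limits of a similar origin are known for sample average approximation (King and Rockafellar 1993). There the limit is an explicit function of one normal vector, whereas here it is the stationary law of a recursion that need not be contractive.

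## 5. Conclusions

At a degenerate solution, the generalized Jacobians of a proximal momentum method can be jointly unstable. Convexity and homogeneity of the tangent problem still force the method to converge at least as fast as on the quadratic model. Degeneracy shows instead in the limit law, which ceases to be normal.

Our rates are asymptotic, and we do not bound the time needed to reach them. Other open questions are the exact rate below the range of (4) and the case of nonisolated solutions.

## Appendix A. Proofs in Sections 2 and 3

### A.1. Auxiliary Lemmas

**Proof of Lemma 1.** Define
$$h_t(m)=t^{-2}\big[h(x^\star+tm)-h(x^\star)+t\langle\nabla f(x^\star),m\rangle\big].$$
Then $h_t\ge0=h_t(0)$ and $\Pi_t=\operatorname{prox}_{\alpha h_t}$. Hence $\Pi_t=\nabla\varphi_t$, where $\varphi_t=(\alpha h_t+\frac12\|\cdot\|^2)^*$ and $\varphi_t(0)=0$.

The maps $\Pi_t$ are nonexpansive, so they converge to $\Pi$ locally uniformly. The limit is positively homogeneous, and $\Pi_1(u)=\Pi(u)+o(\|u\|)$. At $z=(a,b)$, the argument of the proximal operator in the exact iteration is $u^\star+Aa-Bb+o(\|z\|)$. This proves the first claim.

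The functions $\varphi_t$ converge to a convex function $\varphi$ with $\nabla\varphi=\Pi$. It is positively homogeneous of degree two, and $0\le\varphi\le\frac12\|\cdot\|^2$. Since $\Pi$ is nonexpansive, $\varphi^*$ is $1$-strongly convex. Thus $\alpha Q:=\varphi^*-\frac12\|\cdot\|^2$ has the stated properties.

Finally, for $m=\Pi(u)$ we have $u-m\in\alpha\partial Q(m)$. Hence $\alpha(t^2-1)Q(m)\ge(t-1)\langle u-m,m\rangle$ for all $t>0$. Letting $t\to1$ from both sides gives (3). ∎

The next lemma is the main estimate.

**Lemma 2.** *Let $0<r\le1$. Let $\psi$ be proper, closed and convex with $\psi(rm)\le r^2\psi(m)$ for all $m$. Suppose that $a_{n+1}=\operatorname{prox}_{\alpha\psi}(Aa_n-Ba_{n-1})$ for $n\ge0$. Put $M=\frac12(I+r^{-2}B)$ and*
$$E_n=\langle Ma_n,a_n\rangle+r^2\langle Ma_{n-1},a_{n-1}\rangle-\langle Aa_n,a_{n-1}\rangle+\alpha\psi(a_n)+\alpha r^2\psi(a_{n-1}).$$
*For $n\ge2$, write $p_n=a_{n+1}-r^2a_{n-1}$ and $m_\pm=\frac12(a_n\pm ra_{n-1})$. Then*
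$$E_{n+1}\le r^2E_n-\tfrac12\langle(I-r^{-2}B)p_n,p_n\rangle,\tag{8}$$
$$E_n\ge\langle(2M-A/r)m_+,m_+\rangle+2\alpha\psi(m_+)+\langle(2M+A/r)m_-,m_-\rangle.\tag{9}$$

*Proof.* The vector $Aa_n-Ba_{n-1}-a_{n+1}$ belongs to $\alpha\partial\psi(a_{n+1})$. Apply the subgradient inequality at the point $r^2a_{n-1}$, and use $\psi(r^2a_{n-1})\le r^4\psi(a_{n-1})$. This gives
$$\alpha\psi(a_{n+1})-\alpha r^4\psi(a_{n-1})\le\langle Aa_n-Ba_{n-1}-a_{n+1},\,p_n\rangle.$$
Since $A$ and $M$ are symmetric,
$$\begin{aligned}E_{n+1}-r^2E_n&=\langle M(a_{n+1}+r^2a_{n-1})-Aa_n,\,p_n\rangle+\alpha\psi(a_{n+1})-\alpha r^4\psi(a_{n-1})\\&\le\langle(M-I)a_{n+1}+(r^2M-B)a_{n-1},\,p_n\rangle.\end{aligned}$$
The first argument of the last inner product equals $-\frac12(I-r^{-2}B)p_n$, which proves (8).

For (9), substitute $a_n=m_++m_-$ and $ra_{n-1}=m_+-m_-$ in the quadratic terms. Then use
$$\psi(a_n)+r^2\psi(a_{n-1})\ge\psi(a_n)+\psi(ra_{n-1})\ge2\psi(m_+).\qquad∎$$

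Lemmas 3 and 4 are standard, and we include them to fix the constants.

**Lemma 3.** *Let $\Phi=\phi+\psi$, where $\phi$ is $\mu'$-strongly convex with $\mu'\ge0$ and has $L'$-Lipschitz gradient, and $\psi$ is proper, closed and convex. Fix $y$ and $v$. Let $x^+=\operatorname{prox}_{\alpha\psi}(y-\alpha\nabla\phi(y)-\alpha w)$, where $w$ is centered and square integrable. Then*
$$\begin{aligned}\mathbb E\big[2\alpha\Phi(x^+)+\|x^+-v\|^2\big]\le{}&2\alpha\Phi(v)+(1-\alpha\mu')\|y-v\|^2\\&-(1-\alpha L')\,\mathbb E\|x^+-y\|^2+2\alpha^2\,\mathbb E\|w\|^2.\end{aligned}\tag{10}$$
*Let $\bar x$ be the value of $x^+$ at $w=0$. If $\alpha^2\mathbb E\|w\|^2\le\eta^2\|y-\bar x\|^2$ with $\eta\le1/4$, then*
$$\alpha^2\mathbb E\|w\|^2\le2\eta^2\,\mathbb E\|x^+-y\|^2.\tag{11}$$

*Proof.* Add the smoothness inequality between $y$ and $x^+$, the strong convexity inequality between $y$ and $v$, and the subgradient inequality for $\psi$ at $x^+$. The result is
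$$\Phi(x^+)\le\Phi(v)+\tfrac1\alpha\langle y-x^+,x^+-v\rangle+\tfrac{L'}2\|x^+-y\|^2-\tfrac{\mu'}2\|y-v\|^2+\langle w,v-x^+\rangle.$$
We have $2\langle y-x^+,x^+-v\rangle=\|y-v\|^2-\|y-x^+\|^2-\|x^+-v\|^2$. Also $\|x^+-\bar x\|\le\alpha\|w\|$, so
$$\mathbb E\langle w,v-x^+\rangle=\mathbb E\langle w,\bar x-x^+\rangle\le\alpha\,\mathbb E\|w\|^2.$$
This proves (10). For (11), use $\alpha\|w\|_{L^2}\le\eta\|y-x^+\|_{L^2}+\eta\alpha\|w\|_{L^2}$ and $(1-\eta)^{-2}\le2$. ∎

**Lemma 4.** *For NAPG, $\sum_n\mathbb E\|x_n-x^\star\|^2<\infty$ if either $\sum_n\mathbb E\|\tilde w_n\|^2<\infty$ or the hypotheses of Theorem 2 hold.*

*Proof.* Normalize so that $x^\star=0$ and $F(x^\star)=0$. Put
$$d_n=x_n-(1-q)x_{n-1},\qquad V_n=2\alpha F(x_n)+\|d_n\|^2.$$
Apply (10) with $v=(1-q)x_n$. Strong convexity gives
$$2\alpha F(v)\le2\alpha(1-q)F(x_n)-q^3(1-q)\|x_n\|^2.$$
Since $y_n-v=(d_n+q\cdot qx_n)/(1+q)$, convexity of the squared norm gives
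$$(1-q^2)\|y_n-v\|^2\le(1-q)\big(\|d_n\|^2+q^3\|x_n\|^2\big).$$
Therefore
$$\mathbb E_nV_{n+1}\le(1-q)V_n-(1-\alpha L)\,\mathbb E_n\|x_{n+1}-y_n\|^2+2\alpha^2\,\mathbb E_n\|\tilde w_n\|^2.$$
Under the hypotheses of Theorem 2, the last two terms have a nonpositive sum by (11). Also $\mathbb EV_1<\infty$, by (10) with $v=0$. In both cases $\sum_{n\ge1}\mathbb EV_n<\infty$, and $V_n\ge q^2\|x_n\|^2$. ∎

For the tangent problem, homogeneity improves the factor $1-q$ in this argument to nearly $(1-q)^2$.

**Lemma 5.** *Take the parameters of Theorem 2. Put $r=1-q$, $\epsilon=4\eta^{2/3}q^{4/3}$ and $H_0=(H-\mu I)/(1-q^2)$. Define*
$$\mathcal D(a,b)=\alpha\langle H_0a,a\rangle+2\alpha Q(a)+\|a-rb\|^2,\qquad \mathcal E(a,b)=\mathcal D(a,b)+\epsilon^2\|a\|^2.$$
*Let $a\in\operatorname{dom}Q$, $y=(1+\beta)a-\beta b$ and $a^+=\Pi((I-\alpha H)y-\alpha w)$, where $w$ is centered and*
$$\alpha^2\mathbb E\|w\|^2\le\eta^2\|y-\Pi((I-\alpha H)y)\|^2.\tag{12}$$
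*Then $\mathbb E\,\mathcal E(a^+,a)\le r^2(1+2\epsilon)^2\,\mathcal E(a,b)$.*

*Proof.* The hypotheses give $q^2\le1/2$, $\epsilon\le1$ and $0\preceq\alpha H_0\preceq\frac12I$. Put $d=a-rb$ and $y'=(1-q^2)y=r(a+d)$. Then $(I-\alpha H)y=(I-\alpha H_0)y'$.

Apply (10) at the point $y'$, with $\phi=\frac12\langle H_0\cdot,\cdot\rangle$, $\psi=Q$, $\mu'=0$ and $v=ra$. Since $\Phi(ra)=r^2\Phi(a)$, we obtain
$$\mathbb E\,\mathcal D(a^+,a)\le r^2\mathcal D(a,b)-\tfrac12\mathbb E\|a^+-y'\|^2+2\alpha^2\mathbb E\|w\|^2.$$
Next apply (11) at the point $y$, with $\phi=\frac12\langle H\cdot,\cdot\rangle$. Since $y-y'=q^2y$,
$$2\alpha^2\mathbb E\|w\|^2\le8\eta^2\,\mathbb E\|a^+-y'\|^2+8\eta^2q^4\|y\|^2.$$
Here $8\eta^2\le\frac12$ and $\|y\|^2\le8r^2(\|a\|^2+\|d\|^2)$. As $64\eta^2q^4=\epsilon^3$, it follows that
$$\mathbb E\,\mathcal D(a^+,a)\le r^2\big[\mathcal D(a,b)+\epsilon^3(\|a\|^2+\|d\|^2)\big]\le r^2\big[\mathcal D(a,b)+\epsilon\,\mathcal E(a,b)\big].$$
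Finally, $\|a^+\|^2\le(1+\epsilon)r^2\|a\|^2+(1+1/\epsilon)\|a^+-ra\|^2$. Hence
$$\mathcal E(a^+,a)\le(1+2\epsilon)\big[\mathcal D(a^+,a)+\epsilon^2r^2\|a\|^2\big].$$
The expectation of the right side is at most $r^2(1+2\epsilon)(1+\epsilon)\mathcal E(a,b)$. ∎

### A.2. Proof of Theorem 1

The maps $\mathcal S$ and $\mathcal T$ are Lipschitz and fix $0$. By Lemma 1 and induction,
$$\mathcal S^N(z)=\mathcal T^N(z)+o(\|z\|)\qquad\text{for each fixed }N.\tag{13}$$
Replace $z$ by $tz$ in the definition of $R$ and let $t\downarrow0$. This shows that, for each $s\in(R,1)$, there is a constant $C$ with
$$\|\mathcal T^n(z)\|\le Cs^n\|z\|\qquad\text{for all }n\text{ and }z.\tag{14}$$

(i) Apply Lemma 2 with $\psi=Q$ to the orbit $(a_n,a_{n-1})=\mathcal T^n(z)$. By (3), $E_2\le C\|z\|^2$. By (4) and (8), $E_{n+1}\le r^2E_n$.

The left side of (5) is lower semicontinuous, so it is bounded away from zero on the unit sphere. By homogeneity, (4) and (9), we get $E_n\ge c(\|a_n\|^2+\|a_{n-1}\|^2)$ for some $c>0$. Therefore $\|\mathcal T^n(z)\|\le C'r^n\|z\|$.

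Given $s\in(r,1)$, choose $N$ with $C'r^N\le s^N/2$. By (13), $\|\mathcal S^N(z)\|\le s^N\|z\|$ on a ball around $0$. Iterate this bound, and use the Lipschitz property for the intermediate steps. We obtain $R\le s$, and hence $R\le r$.

(ii) For $t>0$, define
$$D_t=I-A/t+B/t^2,\qquad \ell(t)=\min_{\|m\|=1}\{\langle D_tm,m\rangle+2\alpha Q(m)\}.$$
Since (5) fails, $\ell$ is finite and $\ell(r)\le0$. It is continuous, and it is positive for large $t$. So $\ell(t)=0$ for some $t\ge r$.

By homogeneity, a unit vector $m$ attaining this minimum also minimizes the same expression over $\mathbb R^d$. Thus $-D_tm\in\alpha\partial Q(m)$, which means $m=\Pi((A/t-B/t^2)m)$. It follows that $\mathcal T^n(tm,m)=t^n(tm,m)$. If $R<r$, this contradicts (14) for $s\in(R,r)$.

(iii) We may assume that $R_0<1$. Take $r\in(R_0,1)$. The matrices $A$ and $B$ have a common orthonormal eigenbasis. For each pair $(a,b)$ of corresponding eigenvalues, both roots of $\lambda^2-a\lambda+b$ have modulus less than $r$. Hence $b<r^2$ and $r^2\pm ar+b>0$. Since $Q\ge0$, conditions (4) and (5) hold, and (i) applies. ∎

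### A.3. Proof of Corollary 1

*Step 1: cases (i) and (ii).* In case (i), the characteristic polynomials are $\lambda^2-2rJ\lambda+r^2J$. Here $r=1-q$, and $J\in[0,1]$ ranges over the eigenvalues of $(I-\alpha H)/(1-q^2)$. The roots have modulus $r\sqrt J\le r$.

In case (ii), $\alpha\mu=(1-s)^2$. Thus $-2sI\preceq A\preceq2sI$ and $B=s^2I$, so $R_0=s$. Theorem 1(iii) applies in both cases.

*Step 2: case (iii).* We first show that
$$\langle Hm,m\rangle+2Q(m)\ge\mu\|m\|^2\qquad\text{for all }m.\tag{15}$$
Let $m=\Pi(u)$ and $m_t=\Pi_t(u)$. In the notation of the proof of Lemma 1,
$$\alpha h_t(m_t)=\langle u,m_t\rangle-\varphi_t(u)-\tfrac12\|m_t\|^2\ \longrightarrow\ \alpha Q(m).$$
Divide the growth inequality at $x^\star+tm_t$ by $t^2$ and let $t\downarrow0$. This gives (15) on the range of $\Pi$.

For a general $m\in\operatorname{dom}Q$, the points $\operatorname{prox}_{\tau Q}(m)$ lie in $\operatorname{dom}\partial Q$, which is the range of $\Pi$. They tend to $m$ as $\tau\downarrow0$, and their $Q$-values are at most $Q(m)$. This proves (15).

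Now let $r\in(s,1)$. Condition (4) holds because $r^2I+rA+B\succeq(r-s)^2I$. The parameters satisfy $1+\alpha\mu=(1+\beta)^2/(4\beta)$. By (15) and $H\succeq0$, the left side of (5) at a unit vector is at least
$$(1+\alpha\mu)r^2-(1+\beta)r+\beta=\Big(\frac{(1+s^2)r}{2s}-s\Big)^2>0.$$
Theorem 1(i) gives $R\le s$.

*Step 3: global convergence.* Case (i) follows from Lemma 4. In the other two cases $x^\star$ is the unique minimizer, so $F$ has bounded sublevel sets.

If $f$ is quadratic, then $a_n=x_n-x^\star$ satisfies the recursion of Lemma 2 with $\psi=h_1$ and $r=1$. Since $2M-A=\alpha H$, inequality (9) reads
$$E_n\ge2\alpha\big[F(x^\star+m_+)-F(x^\star)\big]+\langle(I+A+B)m_-,m_-\rangle,$$
where $I+A+B\succeq(1-s)^2I$. By (8), the sequence $a_n$ is bounded and $a_{n+1}-a_{n-1}\to0$.

Every limit point $(a,b)$ of $z_n$ therefore satisfies $\mathcal S(a,b)=(b,a)$ and $\mathcal S(b,a)=(a,b)$. Equivalently,
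$$Aa-(I+B)b\in\alpha\partial h_1(b),\qquad Ab-(I+B)a\in\alpha\partial h_1(a).$$
Monotonicity gives $\langle(I+A+B)(a-b),a-b\rangle\le0$, so $a=b$. Then $-Ha\in\partial h_1(a)$. This says that $x^\star+a$ minimizes $F$, so $a=0$. ∎

### A.4. Proof of Proposition 1

Identify $\mathbb R^2$ with $\mathbb C$. For differentiable $h$, both choices of parameters give the iteration
$$x_{n+1}+\alpha\nabla h(x_{n+1})=2rx_n-r^2x_{n-1}.$$
Write $r=e^{-p}$. For $c\in[\frac12,1)$, put $\lambda=e^{p(-c+i)}$ and $\omega=-(1-r/\lambda)^2$. The spiral $x_n=\lambda^n$ is an orbit provided that $\alpha\nabla h(x_n)=\omega x_n$.

Define
$$\chi(x)=|x|^2\sin\big(\arg x+c^{-1}\log|x|\big),\qquad\chi(0)=0.$$
This function is continuously differentiable. Its Hessian is bounded away from the origin by an absolute constant $C_0$, so its gradient is $C_0$-Lipschitz. The phase is a multiple of $2\pi$ at each $x_n$, which gives $\nabla\chi(x_n)=(c^{-1}+i)x_n$. Set
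$$\alpha h(x)=\tfrac12\big(\operatorname{Re}\omega-c^{-1}\operatorname{Im}\omega\big)|x|^2+(\operatorname{Im}\omega)\,\chi(x).$$
Then $\alpha\nabla h(x_n)=\omega x_n$ and $\nabla h(0)=0$.

The function $h$ is convex whenever $\operatorname{Re}\omega\ge(C_0+2)|\operatorname{Im}\omega|$. Since $\omega/p^2\to1$ as $(p,c)\to(0,1)$, this holds for some fixed $c<1$ and all small $p$. In that case $x^\star=0$ and $|x_n|=r^{cn}$, so $R\ge r^c$. ∎

### A.5. Proof of Theorem 2

Put $u_{n+1}=y_n-\alpha\hat\nabla f(y_n)-u^\star$. Then $x_n-x^\star=\Pi_1(u_n)$, so $\|x_n-x^\star\|\le\|u_n\|$. By (6) and the Lipschitz continuity of $G_\alpha$, we have $\mathbb E_n\|u_{n+1}\|^2\le C\|y_n-x^\star\|^2$. Lemma 4 then shows that $u_n\to0$ almost surely.

*Step 1: comparison with a tangent step.* For $n\ge2$, define
$$a_n=\Pi(u_n),\qquad\bar y_n=(1+\beta)a_n-\beta a_{n-1},\qquad U_n=\|u_n\|+\|u_{n-1}\|,\qquad\mathcal E_n=\mathcal E(a_n,a_{n-1}).$$
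Below, each $o(\cdot)$ term is bounded by a deterministic function of $U_n$ of the indicated order as $U_n\to0$. Since $\Pi_1(u)=\Pi(u)+o(\|u\|)$,
$$y_n-x^\star=\bar y_n+o(U_n),\qquad\alpha G_\alpha(y_n)=\bar y_n-\Pi((I-\alpha H)\bar y_n)+o(U_n).$$
Let $c_n$ be the largest number in $[0,1]$ such that $w=c_n\tilde w_n$ satisfies (12) at $\bar y_n$, conditionally on the past. The number $c_n$ is determined by the past, so $\mathbb E_nw=0$. By (6), $\mathbb E_n\|\tilde w_n-w\|^2=o(U_n^2)$.

Hence $\bar u=(I-\alpha H)\bar y_n-\alpha w$ satisfies
$$\mathbb E_n\|u_{n+1}-\bar u\|^2=o(U_n^2),\qquad \mathbb E_n\|\bar u\|^2\le C\|\bar y_n\|^2\le C'\min\{\mathcal E_n,U_n^2\}.$$
By (3),
$$|\mathcal E(\Pi(u),a)-\mathcal E(\Pi(u'),a)|\le C\|u-u'\|\,(\|u\|+\|u'\|+\|a\|).$$
Put $\lambda=(1-q)^2(1+2\epsilon)^2$. Lemma 5 and the Cauchy–Schwarz inequality now give
$$\mathbb E_n\mathcal E_{n+1}\le\lambda\mathcal E_n+o(U_n^2),\qquad\mathbb E_n\|u_{n+1}\|^2\le C_1\mathcal E_n+o(U_n^2).$$

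*Step 2: a supermartingale.* Fix $\lambda'>\lambda$, and choose $\tau>0$ with $\lambda+C_1\tau<\lambda'$. Define
$$W_n=\mathcal E_n+\tau\|u_n\|^2+\tau\lambda\|u_{n-1}\|^2.$$
Then $\mathbb E_nW_{n+1}\le(\lambda+C_1\tau)W_n+o(U_n^2)$, and $U_n^2\le CW_n$. So there is $\delta>0$ such that $\mathbb E_nW_{n+1}\le\lambda'W_n$ whenever $U_n\le\delta$.

For each $j\ge2$, the process
$$(\lambda')^{-n}\,W_n\,\mathbf 1\{U_k\le\delta\text{ for }j\le k<n\},\qquad n\ge j,$$
is therefore a nonnegative supermartingale, and it is almost surely bounded. Since $U_n\to0$, almost surely there is a $j$ for which the indicator always equals one. Hence $\|x_n-x^\star\|^2=O((\lambda')^n)$ almost surely. Letting $\lambda'\downarrow\lambda$ along a sequence completes the proof. ∎

## Appendix B. Proofs in Section 4

### B.1. Auxiliary Lemmas

We use two published results.

**Lemma 6 (Harris's theorem; Hairer and Mattingly 2011).** *Let $\mathsf K$ be a Markov kernel, and let $V\ge0$ satisfy $\mathsf KV\le cV+C$ with $c<1$. Suppose that on each sublevel set of $V$, the measures $\mathsf K(e,\cdot)$ dominate a common nonzero measure. Then $\mathsf K$ has a unique invariant law $\Lambda$, and there are $C'$ and $c'<1$ with*
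$$\|\mathsf K^j(e,\cdot)-\Lambda\|_{TV}\le C'(c')^j(1+V(e)).$$

**Lemma 7 (Brenier 1991, McCann 1995).** *If the gradients of two convex functions push an absolutely continuous law forward to the same law, then they agree almost everywhere under the first law.*

### B.2. Proof of Theorem 3

Put $e_n=\rho^{-n/2}z_n$, let $\mathsf K$ be the kernel of (7), and fix $s\in(R,\sqrt\rho)$.

*Step 1: the limit chain is ergodic.* The map $\mathcal T$ is Lipschitz and positively homogeneous. So the chain started at $e$ has, after $N$ steps, expected norm at most $\rho^{-N/2}\|\mathcal T^N(e)\|+C_N$. By (14), this is at most $\frac12\|e\|+C_N$ for some $N\ge2$.

Let $u_1,u_2$ be the arguments of $\Pi$ in the first two steps. Since $\Sigma\succ0$, they have a joint density that is positive and continuous in $(e,u_1,u_2)$. This density is bounded below on the unit ball, uniformly over bounded sets of $e$. The state after two steps is $(\rho^{-1/2}\Pi(u_2),\rho^{-1}\Pi(u_1))$, which is a function of $(u_1,u_2)$ alone.

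Thus $\mathsf K^2$, and hence $\mathsf K^N$, satisfies the domination condition of Lemma 6 with $V(e)=\|e\|$. Let $\Lambda$ be the unique invariant law of $\mathsf K^N$. The law $\Lambda\mathsf K$ is also invariant for $\mathsf K^N$, so $\Lambda$ is the unique invariant law of $\mathsf K$.

*Step 2: the sequence $e_n$ is tight.* Since $s>R$, there are $N'$ and $\delta>0$ such that $\|\mathcal S^{N'}(z)\|\le s^{N'}\|z\|$ for $\|z\|\le\delta$. Decrease $\delta$ so that Assumption 3 gives $\mathbb E_n\|\tilde w_n\|\le C\rho^{n/2}$ whenever $\|z_n\|\le\delta$.

We have $\|z_{n+1}-\mathcal S(z_n)\|\le\alpha\|\tilde w_n\|$, and $\mathcal S$ is Lipschitz. On the event $\Omega_j=\{\|z_n\|\le\delta\text{ for all }n\ge j\}$, it follows that
$$\|z_{n+N'}\|\le s^{N'}\|z_n\|+C\sum_{k=n}^{n+N'-1}\|\tilde w_k\|\,\mathbf 1\{\|z_k\|\le\delta\},\qquad n\ge j.$$
So $b_n=\mathbb E[\|e_n\|\mathbf 1_{\Omega_j}]$ satisfies $b_{n+N'}\le(s/\sqrt\rho)^{N'}b_n+C'$, and it is bounded over $n\ge j$. Since $\mathbb P(\Omega_j)\to1$, the sequence $e_n$ is tight.

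*Step 3: convergence.* Let $\mathsf K_n$ be the transition kernel from $e_n$ to $e_{n+1}$, and put $t=\rho^{n/2}$. Given $e_n=(a,b)$,
$$e_{n+1}=\rho^{-1/2}\big(\Pi_t(Aa-Bb+o(1)-\alpha\tilde w_n/t),\ a\big),$$
where the $o(1)$ term is uniform over bounded sets. Along any convergent sequence of states, $y_n\to x^\star$. Assumption 3 and Lindeberg's theorem then give $\tilde w_n/t\Rightarrow\mathrm{Normal}(0,\Sigma)$.

Since $\Pi_t\to\Pi$ locally uniformly, $\mathsf K_n(v_n,\cdot)\Rightarrow\mathsf K(v,\cdot)$ whenever $v_n\to v$. By the extended continuous mapping theorem, $e_{n_k}\Rightarrow\pi$ implies $e_{n_k+1}\Rightarrow\pi\mathsf K$.

Let $\mathcal L$ be the set of subsequential limit laws of $e_n$. It is tight by Step 2. Fix $\pi\in\mathcal L$ and $j\ge1$. Shift a subsequence converging to $\pi$ back by $Nj$ steps, and extract a convergent subsequence. This shows that $\pi=\pi_j\mathsf K^{Nj}$ for some $\pi_j\in\mathcal L$.

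By Lemma 6 and the tightness of $\mathcal L$, the laws $\pi_j\mathsf K^{Nj}$ tend to $\Lambda$ as $j\to\infty$. Hence $\pi=\Lambda$, and $e_n\Rightarrow\Lambda$.

*Step 4: normality.* Since $\Pi_1(u)=\Pi(u)+o(\|u\|)$, the proximal operator is differentiable at $u^\star$ exactly when $\Pi$ is linear. In that case the chain (7) started at $0$ is centered normal at every step, and so is its limit $\Lambda$.

Conversely, suppose that $\Lambda$ is normal. Take $(a,b)\sim\Lambda$ independent of $\zeta$. Then $u=Aa-Bb+\alpha\zeta$ is normal, with some mean $m_1$ and covariance $\Sigma_1\succ0$. By invariance, $\Pi(u)$ has the law of $\sqrt\rho\,a$. So it is normal too, with some mean $m_2$ and covariance $\Sigma_2$.

The affine map
$$u\mapsto m_2+\Sigma_1^{-1/2}\big(\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}\big)^{1/2}\Sigma_1^{-1/2}(u-m_1)$$
is the gradient of a convex function, and it pushes the first normal law forward to the second. The same is true of $\Pi=\nabla\varphi$. By Lemma 7 and continuity, the two maps coincide. Since $\Pi(0)=0$, the map $\Pi$ is linear. ∎
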